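# Sharp Identification of Conditional Average Partial Causal Effects via Convex Instrumental Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous effects of a continuous treatment are often learned from an instrumental variable under a separability assumption. Existing methods use one consequence of this assumption, an integral equation for conditional means. In this paper, we determine all of its observable consequences, up to closure. We show that separability implies a system of convex inequalities for the residuals, and we construct separable causal models that approximate, in total variation, any distribution with densities that satisfies them. The inequalities therefore give the sharp identified set of the conditional average partial causal effect (CAPCE) for an arbitrary instrument. They can refute separability when the integral equation has a unique solution, and they can identify CAPCE when it has infinitely many. We prove that no test can go beyond them, and we solve them in closed form for Gaussian data.

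## 1 Introduction

An instrumental variable (IV) $Z$ makes it possible to study the effect of a treatment $X$ on an outcome $Y$ despite unmeasured confounders $H$. For a discrete treatment, the IV model constrains the data through instrumental inequalities [Pearl, 1995; Bonet, 2001; Kédagni and Mourifié, 2020]. For a continuous treatment, the unrestricted model imposes no constraint [Gunsilius, 2021], and further assumptions are needed to learn causal effects.

Kawakami, Kuroki and Tian [2024], henceforth KKT, study the *conditional average partial causal effect (CAPCE)* $\mathbb E[\partial_xY_x\mid w]$, where $W$ denotes covariates. They assume *separability*: the outcome is the sum of a term free of $H$ and a term free of $X$. Both terms may depend on the same noise, so each subject can have a different response curve. They derive an integral equation for CAPCE, whose solution is unique under a completeness condition.

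In this paper, we ask how far this result can be improved. We show that the integral equation discards information, and we determine how much. For a candidate response function $g$, let $R=Y-g(X,W)$. The integral equation says that the mean of $R$ does not depend on the instrument. Separability also implies, for any two instrument values $z,z'$,

$$\operatorname{Var}\big(\mathbb E[R\mid X,Z,W]\,\big|\,Z=z,W=w\big)\le \operatorname{Var}(R\mid Z=z',W=w).\tag{1}$$

This follows from a system of *convex instrumental inequalities*. Our main result is a construction showing that the system is complete. For any distribution that satisfies it, we build a separable model with the prescribed CAPCE. The model has exactly the observed first stage and outcome regression, and its observed distribution is arbitrarily close to the given one.

We then show that the inequalities mark the boundary between detectable and undetectable violations of separability. Finally, we give examples in which they expose a wrong answer from the integral equation, and in which they identify CAPCE nonparametrically without completeness.

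## 2 Notation and Background

The variables $X$ and $Y$ are scalar. The vectors $Z$ and $W$ may be discrete or continuous, and $W$ may be empty. We write $V=(Z,W,X)$ and let $P$ be the law of $(V,Y)$. The symbols $\zeta,\xi,\xi_1,\xi_2,\xi_3$ denote fresh independent standard normal variables. For integrable laws, $\mu\le_{cx}\nu$ means that $\int\phi\,d\mu\le\int\phi\,d\nu$ for every convex $\phi$.

**IV Model with Covariates.** We use the structural causal model (SCM)

$$Y:=f_Y(X,W,H,u_Y),\quad X:=f_X(Z,W,H,u_X),\quad W:=f_W(H,u_W),\quad Z:=f_Z(W,u_Z),$$

where $H,u_Y,u_X,u_W,u_Z$ are mutually independent. This is the model $\mathcal M'_{IV}$ of KKT. When $Z\perp W$, the SCMs that we construct have no edge $W\to Z$ and belong to their model $\mathcal M_{IV}$.

**Separability.** We consider three conditions.

- **(S1)** $f_Y=f^1(X,W,u_Y)+f^2(H,u_Y)$, with $\mathbb E[f^2\mid W]=0$.
- **(S2)** $f_Y=f^1(X,W,u_Y)+f^2(W,H,u_Y)$.
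- **(S3)** $\mathbb E_{u_Y}[f_Y(x,w,h,u_Y)]=g(x,w)+b(w,h)$ for some functions $g$ and $b$.

KKT attribute (S1) to earlier work, and (S2) is their Assumption 3.2. Condition (S3) is the continuous-treatment form of a no-interaction assumption of Wang and Tchetgen Tchetgen [2018]. We take the summands to be integrable in $u_Y$, so each condition implies the next.

We call $g$ the *response function*. It is defined up to a function of $w$. As in KKT, expectation and differentiation are taken to commute, so CAPCE equals $\partial_xg$. Let $\mathcal S_i(g)$ be the set of laws of $(V,Y)$ generated by SCMs that satisfy (S$i$) and have response function $g$.

**Related work.** Following Newey and Powell [2003] and Wong [2022], Theorem 3.1′ of KKT identifies CAPCE from an integral equation. After integration by parts, the equation reads

$$\mathbb E[R\mid Z,W]=\mathbb E[R\mid W],\qquad R=Y-g(X,W).\tag{2}$$

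Their Theorem 3.1 asserts identification from the margins $P(X,W\mid Z)$ and $P(Y\mid Z)$ alone, which needs further conditions. For example, if $W$ is symmetric and independent of $(Z,X)$, the outcomes $Y=\pm W\sin X+\zeta$ give the same margins and opposite CAPCEs. We therefore work with the joint law.

Analyses without completeness start from the solution set of (2) [Santos, 2012; Freyberger and Horowitz, 2015]. Babii and Florens [2017] and Beyhum et al. [2022] test full independence of $R$ and $Z$. That property concerns homogeneous effects and is not implied by (S1)–(S3). To our knowledge, the observable content of (S1)–(S3) with a continuous treatment has not been characterized before.

Botosaru, Loh and Muris [2024] define identified sets through total variation closure and characterize them by separating hyperplanes when the closure is convex. We use the same viewpoint. Convexity is not evident in our model, because a mixture label cannot be shared by $H$ and $u_Y$. It will follow from our construction.

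The convex order was used for a different testing problem by D'Haultfœuille, Gaillac and Maurel [2021]. The idea of transmitting information about $Z$ through a continuous $X$ is due to Pearl [1995] and Gunsilius [2021]. Their outcome equation decodes $Z$ from $(X,H)$, an interaction that separability forbids. We instead write mean-zero noise as an increment of a stationary process, an idea familiar from the coboundary theorem of Kwapień [1984].

## 3 Identification of CAPCE

We first define the identified set and two conditions on the residual $R$. We then prove that each condition characterizes the set.

**Assumption 3.1 (Densities).** Under $P$, the pair $(X,Y)$ has a Lebesgue density given $(Z,W)$.

For a fixed Borel function $g$ and $p\ge1$, let

$$d_p(P,Q)=\int\{1+|y-g(x,w)|^p\}\,d|P-Q|.$$

This distance dominates total variation. The weight prevents a vanishing mass far out in the tails from changing the means.

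**Definition 1 (Identified set).** A function $g$ with $\mathbb E_P|R|<\infty$ is *compatible* with $P$ if $P$ is a $d_1$-limit of laws in $\mathcal S_2(g)$. The identified set of CAPCE consists of the derivatives $\partial_xg$ of the compatible functions that are differentiable in $x$.

**Definition 2 (Baseline).** A *baseline* for $(V,R)$ is an integrable real random variable $B$, defined jointly with $(V,R)$ on some probability space, such that

$$B\perp Z\mid W,\qquad \mathbb E[R\mid V,B]=B.$$

Let $\Psi$ be the class of Borel functions $\psi(z,w,x,r)$ that are continuous in $x$, convex in $r$, and bounded in absolute value by a multiple of $1+|r|$. For $\psi\in\Psi$, put

$$\psi_*(z,w,r)=\inf_x\psi(z,w,x,r),\qquad \bar\psi(w,r)=\int\psi_*(z,w,r)\,P(dz\mid w).$$

The *convex instrumental inequalities* are

$$\mathbb E\big[\psi(Z,W,X,R)\big]\ \ge\ \mathbb E\big[\inf_r\bar\psi(W,r)\big]\qquad\text{for all }\psi\in\Psi.\tag{3}$$

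They involve only $P$ and $g$. The right side may equal $-\infty$.

**Theorem 3.1 (Sharp identification of CAPCE).** *Suppose Assumption 3.1 holds and $\mathbb E_P|R|^p<\infty$ for some $p\ge1$. The following are equivalent.*

*(a) $P$ is a $d_1$-limit of laws in $\mathcal S_3(g)$.*

*(b) $(V,R)$ has a baseline.*

*(c) The inequalities (3) hold.*

*(d) $P$ is a $d_p$-limit of laws in $\mathcal S_1(g)$. The generating SCMs reproduce the law of $V$ and the regression $\mathbb E[Y\mid V]$ exactly, and for every subject, $Y_x-g(x,W)$ is a smooth periodic function of $x$.*

*In particular, $g$ is compatible with $P$ if and only if (3) holds.*

**Remark:** Taking $\psi=\pm a(z,w)r$ with $a$ bounded and $\mathbb E[a\mid W]=0$ recovers (2). The integral equation is thus the linear part of (3). The theorem also shows that (S1), (S2) and (S3) give the same identified set. The regularity conditions in Assumption 3.1 of KKT do not shrink it. Three of them concern the first stage, which (d) preserves, and the remaining one holds whenever $g$ is bounded and differentiable in $x$.

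The following consequence is easier to check.

**Corollary 3.1 (Convex order).** *If $g$ is compatible with $P$, then for all $(z,w)$ and $(z',w)$ outside a null set,*

$$\operatorname{Law}\big(\mathbb E[R\mid V]\,\big|\,z,w\big)\ \le_{cx}\ \operatorname{Law}(R\mid z',w).$$

*In particular, (1) and (2) hold.*

Every $g$ that generates $P$ exactly is compatible. We do not claim the converse in general. It holds for the following nonparametric class of laws.

**Theorem 3.2 (Exact attainment).** *Suppose $R=B+\sqrt\Lambda\,\zeta$, where $B$ is integrable, $B\perp Z\mid W$, the random variable $\Lambda$ lies in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, and $\zeta$ is independent of $(V,B,\Lambda)$. Suppose that $X$ has a density given $(Z,W,B,\Lambda)$ whose variation in $x$ is at most a constant $L$. Then $P\in\mathcal S_1(g)$. For some $n$, every subject's curve has the form $g(x,W)+c_0+c_1\cos nx+c_2\sin nx$.*

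Equation (2) and Corollary 3.1 compare two instrument values at a time. No condition of this kind can replace (3).

**Theorem 3.3 (No bounded number of comparisons suffices).** *For every $k\ge1$, there is a law $P$ satisfying Assumption 3.1, with $k+1$ instrument values and no covariates, such that $g=0$ is compatible with $P(\cdot\mid Z\in I)$ for every set $I$ of $k$ values but is not compatible with $P$.*

Theorem 3.1 is proved in Appendix A, and the other results in Appendix B.

## 4 Testing of Separability

In this section, we show that Definition 1 describes exactly what samples can reveal. Let $\mathcal G$ be a nonempty set of continuous functions of $(x,w)$ that is compact under locally uniform convergence. A linear model with continuous basis functions and coefficients in a closed ball, as in the parametric estimator of KKT, is one example. Write $R_g=Y-g(X,W)$, fix $M_0>0$, and consider the null hypothesis

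$$\mathcal H_0=\bigcup_{g\in\mathcal G}\{Q\in\mathcal S_2(g):\ Z\perp W,\ \mathbb E_QR_g^2<M_0\}.$$

**Theorem 4.1 (Limits of testing).** *Suppose $P$ satisfies Assumption 3.1, $Z\perp W$, and $\mathbb E_PR_g^2<M_0$ for all $g\in\mathcal G$. Consider tests of $\mathcal H_0$ based on $N$ i.i.d. observations.*

*(i) If (3) holds for some $g\in\mathcal G$, then for every $N$, every level-$\alpha$ test rejects under $P$ with probability at most $\alpha$.*

*(ii) For each $\alpha\in(0,1)$, there is a sequence of level-$\alpha$ tests, not depending on $P$, whose power tends to one whenever (3) fails for every $g\in\mathcal G$.*

The proof is in Appendix C. Taking $\mathcal G=\{g\}$ shows that a candidate response function can be rejected if and only if it violates (3).

## 5 Examples

In this section, we compare (3) with the integral equation. We omit covariates.

**Gaussian data.** Suppose that, given $Z=z$,

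$$X\sim N(m_z,\sigma_z^2),\qquad Y=\mu_z+\gamma_z(X-m_z)+s_z\zeta.$$

All parameters are bounded in $z$, and $\sigma_z,s_z$ are bounded away from zero. For a candidate slope $\beta$, put $A_z=(\gamma_z-\beta)^2\sigma_z^2$.

**Theorem 5.1 (Gaussian identified set).** *The function $g(x)=\beta x$ is compatible with $P$ if and only if $\mu_Z-\beta m_Z$ is almost surely constant and*

$$\operatorname*{ess\,sup}_zA_z\ \le\ \operatorname*{ess\,inf}_z\,(A_z+s_z^2).\tag{4}$$

*If moreover (4) is strict, then $P\in\mathcal S_1(g)$.*

For example, let $Z$ be binary, with $m_z=\mu_z=0$, $\gamma_z=\gamma$, $s_z=s$ and $\sigma_1>\sigma_0$. Equation (2) admits every slope. The compatible slopes are exactly those with $|\beta-\gamma|\le s/\sqrt{\sigma_1^2-\sigma_0^2}$.

**Refutation under completeness.** Let $Z$ be uniform on $[0,1]$ and $H$ standard normal. Consider the SCM

$$X:=Z+H,\qquad Y:=\theta(X-H)^2H+\zeta.$$

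Its average partial effect is $\mathbb E[2\theta(x-H)H]=-2\theta$. However, $\mathbb E[Y\mid Z]=0$ and the normal location family is complete. Equation (2) therefore returns the unique answer zero for every $\theta$.

Here $m_z=z$, $\mu_z=0$, $\gamma_z=\theta z^2$ and $\sigma_z=s_z=1$. Theorem 5.1 with $\beta=0$ gives an exact threshold. If $|\theta|>1$, no function is compatible, and the data refute separability. If $|\theta|<1$, the same data are generated exactly by a separable SCM whose average partial effect is zero.

**Identification without completeness.** Let $Z$ be uniform on $(0,1]$ and $H$ uniform on $[-1,1]$. For a continuous $g_0$ and $\sigma\ge0$, consider the separable SCM

$$X:=ZH,\qquad Y:=g_0(X)+\xi X+|H|+\sigma\zeta,\qquad u_Y=(\xi,\zeta).$$

It has both confounding and subject-specific slopes.

**Theorem 5.2 (Completeness is not necessary).** *Let $h$ be continuous on $[-1,1]$ with $h(0)=0$. The function $g_0+h$ solves (2) if and only if $h$ is odd. If $g_0+h$ is compatible with $P$, then*

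$$\tfrac12\int_{-1}^1h(x)^2\,dx\le\sigma^2.$$

*Hence, for $\sigma=0$ and differentiable $g_0$, the partial effect is point identified, although (2) has an infinite-dimensional solution set.*

Both theorems are proved in Appendix D.

## 6 Conclusion

We have characterized, up to closure, what a separable IV model says about the data and about CAPCE. The answer is a system of convex inequalities whose linear part is the known integral equation. The other inequalities make separability falsifiable and can replace completeness. No valid method can exclude a response function that satisfies them all. Our construction uses individual response curves that oscillate faster as the approximation improves. A known bound on individual slopes would define a smaller model, whose identified set remains open.

# Appendix

## A Proof of Theorem 3.1

The implication (d) ⇒ (a) is immediate. We prove (a) ⇒ (b), (b) ⇔ (c), and (b) ⇒ (d).

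### A.1 Limits of baselines

**Lemma A.1.** *Suppose each $(V_n,R_n)$ has a baseline, $(V_n,R_n)$ converges in law to $(V,R)$, and $(R_n)$ is uniformly integrable. Suppose also that either the laws of $(Z_n,W_n)$ converge in total variation, or $Z_n\perp W_n$ for all $n$. Then $(V,R)$ has a baseline.*

*Proof.* The baselines $B_n$ are conditional expectations of $R_n$, so they are uniformly integrable. Along a subsequence, $(V_n,R_n,B_n)$ converges in law to some $(V,R,B)$. For bounded continuous $c$, the identity $\mathbb E[(R_n-B_n)c(V_n,B_n)]=0$ passes to the limit. Hence $\mathbb E[R\mid V,B]=B$.

If $Z_n\perp W_n$, then $Z_n\perp(W_n,B_n)$, and this independence passes to the limit.

In the other case, fix continuous functions $a(z)$ and $c(w,b)$ bounded by one. Let $\bar a_n(w)=\mathbb E[a(Z_n)\mid W_n=w]$, and define $\bar a$ in the same way for the limit. For Borel $k$ with $|k|\le1$,

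$$\mathbb E[(\bar a_n-\bar a)(W_n)\,k(W_n)]=\mathbb E[\{a(Z_n)-\bar a(W_n)\}\,k(W_n)].$$

The right side vanishes under the limit law, so it tends to zero uniformly in $k$. Thus $\mathbb E|(\bar a_n-\bar a)(W_n)|\to0$. Since $B_n\perp Z_n\mid W_n$,

$$\mathbb E[\{a(Z_n)-\bar a(W_n)\}\,c(W_n,B_n)]=\mathbb E[(\bar a_n-\bar a)(W_n)\,c(W_n,B_n)]\to0.$$

Choose a bounded continuous $a'$ with $\mathbb E|(a'-\bar a)(W)|<\epsilon$. By total variation convergence, the same bound holds for $W_n$ when $n$ is large. Replacing $\bar a$ by $a'$ and passing to the limit gives $|\mathbb E[\{a(Z)-\bar a(W)\}c(W,B)]|\le2\epsilon$. As $\epsilon,a,c$ are arbitrary, $B\perp Z\mid W$. ∎

### A.2 Necessity of the inequalities

*Proof of (a) ⇒ (b).* In an SCM satisfying (S3), put $B=b(W,H)$. Since $u_Y\perp(V,H)$, we have $\mathbb E[R\mid V,H]=B$. Since $u_Z\perp(W,H)$, we have $B\perp Z\mid W$. So $B$ is a baseline. Convergence in $d_1$ implies total variation convergence and uniform integrability of the residuals, and Lemma A.1 applies. ∎

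*Proof of (b) ⇒ (c).* The functions $\psi,\psi_*,\bar\psi$ are Lipschitz in $r$. All infima can therefore be taken over the rationals and are measurable. Conditional Jensen's inequality and $B\perp Z\mid W$ give

$$\mathbb E\psi(V,R)\ge\mathbb E\psi(V,B)\ge\mathbb E\psi_*(Z,W,B)=\mathbb E\bar\psi(W,B)\ge\mathbb E\inf_r\bar\psi(W,r).\qquad∎$$

### A.3 From the inequalities to a baseline

*Proof of (c) ⇒ (b).* Regard $P$ as a law of $(V,R)$. Let $\mathcal C$ be the set of laws of $(V,R)$ that have integrable $R$, have a baseline, and have the same $(Z,W)$-marginal as $P$. The law of $X$ is unrestricted. The set $\mathcal C$ is convex, because both conditions in Definition 2 are linear in the joint law once the $(Z,W)$-marginal is fixed.

Let $\mathcal F$ be the space of functions that are Lipschitz for the metric $\min(1,\|v-v'\|)+|r-r'|$. Give the finite signed measures that integrate $|r|$ the weak topology induced by $\mathcal F$. On probability laws, this topology is at least as fine as the metrizable topology of weak convergence together with convergence of $\mathbb E|R|$. Convergence in the latter implies uniform integrability. By Lemma A.1, if $P$ lies in the closure of $\mathcal C$, then $P\in\mathcal C$.

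Suppose $P\notin\mathcal C$. The Hahn–Banach theorem gives $f\in\mathcal F$ with

$$\mathbb E_Pf<c_*:=\inf_{Q\in\mathcal C}\mathbb E_Qf.$$

Let $\mathcal N$ be the countable set of mean-zero laws with finite rational support and rational weights. Define

$$\psi(v,r)=\inf_{\nu\in\mathcal N}\int f(v,r+t)\,\nu(dt).$$

By continuity, the infimum is the same over all finitely supported mean-zero laws. Thus $\psi(v,\cdot)$ is the convex envelope of $f(v,\cdot)$, and $\psi\le f$.

The function $\psi$ is finite. Indeed, for $\nu\in\mathcal N$, the law with $X=B=0$ and an independent $R\sim\nu$ belongs to $\mathcal C$. Hence, with $L_f$ the Lipschitz constant of $f$,

$$\int f(v,r+t)\,\nu(dt)\ge c_*-L_f(1+|r|).$$

As a finite infimum of $L_f$-Lipschitz functions, $\psi$ is Lipschitz. So $\psi\in\Psi$.

Fix a bounded Borel function $b(w)$ and $\epsilon>0$, and enumerate $\mathbb Q\times\mathcal N$. For each $(z,w)$, select the first pair $(x,\nu)$ with

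$$\int f(z,w,x,b(w)+t)\,\nu(dt)\le\psi_*(z,w,b(w))+\epsilon.$$

If its index exceeds $m$, use $x=0$ and the point mass at zero instead. Given $(Z,W)$, set $X=x$ and $B=b(W)$, and draw $R-B$ from $\nu$. This defines a law in $\mathcal C$. Both $f(z,w,0,b(w))$ and $\psi_*(z,w,b(w))$ are bounded. Letting $m\to\infty$ and then $\epsilon\to0$ gives

$$c_*\le\mathbb E\bar\psi(W,b(W)).$$

Now let $b(w)$ minimize $\bar\psi(w,\cdot)$ over the first $j$ rationals, and let $j\to\infty$. By monotone convergence,

$$\mathbb E_P\psi\le\mathbb E_Pf<c_*\le\mathbb E\inf_r\bar\psi(W,r).$$

This contradicts (3). ∎

### A.4 Construction of a separable SCM

We must generate the noise $R-B$, whose law depends on $Z$, by an equation that contains neither $Z$ nor an interaction between $X$ and $H$. We let $f^1$ contain a random periodic curve, and we let $f^2$ subtract the value of that curve at an anchor stored in $H$. The position of $X$ relative to the anchor then selects the law of the noise.

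*Proof of (b) ⇒ (d).* We use the fact that total variation convergence, together with uniform integrability of $|R|^p$, implies convergence in $d_p$.

**Step 1: Discretization.** Let $\varepsilon=R-B$, which lies in $L^p$ by Jensen's inequality. Clip $\varepsilon$ to $[-T,T]$, subtract the conditional mean of the clipped variable given $(V,B)$, and call the result $\varepsilon_T$. Then $|\varepsilon_T|\le2T$, $\mathbb E[\varepsilon_T\mid V,B]=0$, and $\varepsilon_T\to\varepsilon$ in $L^p$ as $T\to\infty$.

For $\delta>0$ and fresh uniform variables $\omega_1,\omega_2$ on $[0,1]$, set

$$J=\lfloor B/\delta+\omega_1\rfloor,\qquad K=\lfloor\varepsilon_T/\delta+\omega_2\rfloor,\qquad R^\circ=\delta(J+K)+\sigma\zeta.$$

The rounding is unbiased. Therefore, for some integer $M\ge1$,

$$J\perp Z\mid W,\qquad \mathbb E[\delta J\mid V]=\mathbb E[R\mid V],\qquad \mathbb E[K\mid V,J]=0,\qquad |K|\le M.$$

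Since $R$ has a density given $V$, the law of $(V,R+\sigma\zeta)$ converges to $P$ in total variation as $\sigma\to0$. By comparison of normal laws with different means, its total variation distance from the law of $(V,R^\circ)$ is at most

$$(2\delta+\mathbb E|\varepsilon_T-\varepsilon|)/\sigma.$$

Also $R^\circ\to R$ in $L^p$ as $\sigma,\delta\to0$ and $T\to\infty$. Choosing $\sigma$ first and then $T$ and $\delta$, we can make the law of $(V,R^\circ)$ arbitrarily $d_p$-close to $P$. Fix these parameters. It remains to approximate this law.

**Step 2: The noise as an increment.** Let $\Gamma=\prod_{\ell=2}^{2M}\mathbb Z/\ell\mathbb Z$. Representing coordinates by $u_\ell\in\{0,\dots,\ell-1\}$, define

$$\Phi(u)=\sum_{\ell=2}^{2M}\Big(u_\ell-\frac{\ell-1}{2}\Big).$$

Let $U$ be a fresh uniform element of $\Gamma$, so that $\mathbb E\Phi(U)=0$. For $1\le a,b\le M$, let $c_{a,b}\in\Gamma$ have entry $a$ in coordinate $a+b$ and zero elsewhere. Then

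$$\Phi(U+c_{a,b})-\Phi(U)=\begin{cases}a&\text{with probability }b/(a+b),\\-b&\text{with probability }a/(a+b).\end{cases}$$

Let $\kappa$ be the conditional law of $K$ given $(V,J)$. Since it has mean zero, we may put $m=\sum_{a\ge1}a\kappa(a)=\sum_{b\ge1}b\kappa(-b)$. We use the two-point decomposition from the usual proof of Skorokhod's embedding theorem. Given $(V,J)$, draw $C\in\Gamma$ with

$$\Pr(C=0\mid V,J)=\kappa(0),\qquad\Pr(C=c_{a,b}\mid V,J)=\frac{(a+b)\kappa(a)\kappa(-b)}{m}.$$

If $m=0$, take $C=0$. These probabilities sum to one. The increment $\Phi(U+C)-\Phi(U)$ equals $a\ge1$ with conditional probability $\sum_b b\,\kappa(a)\kappa(-b)/m=\kappa(a)$, and similarly for negative values. Hence

$$\big(V,J,\Phi(U+C)-\Phi(U)\big)\overset{d}{=}(V,J,K).\tag{5}$$

**Step 3: An anchor independent of the instrument.** Let $t:\mathbb R\to\Gamma$ be constant on each interval $[j,j+1)$, $j\in\mathbb Z$, and cycle through $\Gamma$ with period $|\Gamma|$. Put $S_n^*=t(nX)-C$.

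Fejér's lemma states that, for a probability density $q$ and a bounded periodic function $\chi$, the integral $\int q(x)\chi(nx)\,dx$ converges to the average of $\chi$ over a period. The pair $(J,C)$ takes countably many values, so $X$ has a density given $(Z,W,J,C)$. Consequently,

$$\Pr(S_n^*=s\mid Z,W,J)\to1/|\Gamma|\quad\text{almost surely, for every }s\in\Gamma.$$

Conditionally on $(Z,W,J)$, couple $S_n^*$ maximally with the uniform law on $\Gamma$, using fresh randomness. This gives a variable $S_n$ that is exactly uniform and independent of $(Z,W,J)$. By dominated convergence, $\Pr(S_n\ne S_n^*)\to0$. Define $H=(W,J,S_n)$. Then $H\perp Z\mid W$.

**Step 4: The SCM.** Fix $\eta\in(0,1/2)$. For $u\in\Gamma$, let $F_u$ be the convolution of $x\mapsto\Phi(u+t(x))$ with a fixed smooth probability density supported on $[-\eta,\eta]$. Each $F_u$ is smooth and periodic, $|F_u|\le\max|\Phi|$, and $\sum_uF_u=0$. Moreover, $F_u(x)=\Phi(u+t(x))$ whenever $x$ is farther than $\eta$ from the integers.

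Take $H$ as the confounder, and let $f_W$ return its first component. Use $u_Z$ to draw $Z$ from $P(dz\mid W)$. Use $u_X$ to draw $X$ from its conditional law given $(Z,H)$ in Step 3. Since $H\perp Z\mid W$, these equations reproduce the joint law of $(V,H)$. Finally, let $u_Y=(U,\zeta)$ and

$$Y:=\big\{g(X,W)+\delta F_U(nX)\big\}+\big\{\delta J-\delta\Phi(U+S_n)+\sigma\zeta\big\}.\tag{6}$$

Adding $\mathbb E[\delta J\mid W]$ to the first bracket and subtracting it from the second gives (S1). The mean of (6) over $u_Y$ is $g(X,W)+\delta J$. So the response function is $g$, and $\mathbb E[Y\mid V]$ is reproduced exactly. Each subject's curve differs from $g$ by a smooth periodic function. If $g$ is differentiable in $x$, CAPCE is $\partial_xg$, because $\sum_uF_u'=0$.

**Step 5: The error.** We may evaluate (6) on the probability space of Step 3. Let $R'$ be its residual, and put

$$R''=\delta J+\delta\{\Phi(U+S_n+C)-\Phi(U+S_n)\}+\sigma\zeta.$$

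The variable $U+S_n$ is uniform and independent of $(V,J,C,\zeta)$. By (5), $(V,R'')$ has the law of $(V,R^\circ)$.

We have $R'=R''$ unless $S_n\ne S_n^*$ or $nX$ is within $\eta$ of an integer. By Step 3 and Fejér's lemma, $\limsup_n\Pr(R'\ne R'')\le2\eta$. In addition, $|R'-R''|\le2\delta\max|\Phi|$, a bound that depends on neither $n$ nor $\eta$. Taking $\eta$ small and then $n$ large makes the $d_p$-distance between the two laws arbitrarily small. ∎

## B Proofs of the Other Results in Section 3

### B.1 Proof of Corollary 3.1

Let $B$ be a baseline. We have $\mathbb E[R\mid V]=\mathbb E[B\mid V]$ and $B=\mathbb E[R\mid V,B]$. Conditional Jensen's inequality gives, for almost every $(z,w)$,

$$\operatorname{Law}(\mathbb E[R\mid V]\mid z,w)\le_{cx}\operatorname{Law}(B\mid z,w)\le_{cx}\operatorname{Law}(R\mid z,w).$$

The middle law does not depend on $z$. ∎

### B.2 Proof of Theorem 3.2

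We construct an anchor $(\rho,S)$ for which the coupling is exact. Condition on $\mathcal E=(Z,W,B,\Lambda)$. The angle $\Theta=nX\bmod2\pi$ has a density $1+e$ with respect to the uniform law on the circle, where $e$ has mean zero. This density is a Riemann sum with mesh $2\pi/n$ for the integral of the density of $X$. Hence $\|e\|_\infty\le2\pi L/n$.

Put $\tau=1-\Lambda/(2\lambda_1)$ and $\tau_1=1-\lambda_0/(2\lambda_1)$, so that $1/2\le\tau\le\tau_1<1$. Let $\rho$ be uniform on $[(1+\tau_1)/2,1]$, and set $a=\arccos(\tau/\rho)$. The derivative $d\rho/da=\tau\sin a/\cos^2a$ lies between positive constants. Thus the density of $2a$ is at least $c$ on an interval of length $c$, where $c>0$ depends only on $\lambda_0/\lambda_1$.

It follows that, for some $m$ and $c'>0$ depending only on $c$, the law of a sum of $m$ independent copies of $2a$, taken modulo $2\pi$, dominates $c'$ times the uniform law. Define $(\mathcal KF)(\theta)=\mathbb E_aF(\theta+2a)$. For bounded $F$ with mean zero, we obtain $\|\mathcal K^mF\|_\infty\le(1-c')\|F\|_\infty$. Therefore $F=\sum_{j\ge0}\mathcal K^je$ converges uniformly and satisfies

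$$F-\mathcal KF=e,\qquad\|F\|_\infty\le\frac{2\pi Lm}{c'n}.$$

Choose $n$ so that the last bound is at most $1/2$. This choice does not depend on $\mathcal E$.

Draw $S$ uniformly on the circle, independently of $\rho$. Set $\Theta'=S+a$ with probability $\frac12+F(S+a)$, and $\Theta'=S-a$ otherwise. The density of $\Theta'$ is

$$\{\tfrac12+F(\theta)\}+\{\tfrac12-\mathcal KF(\theta)\}=1+e(\theta).$$

So $\Theta'$ and $\Theta$ have the same law given $\mathcal E$. All these operations are measurable in $\mathcal E$. Given $(\mathcal E,X)$, we now draw $(\rho,S)$ from its conditional law given $\mathcal E$ and $\Theta'=\Theta$. Then $(\rho,S)$ is independent of $\mathcal E$, and

$$\rho\cos(nX-S)=\tau\quad\text{almost surely}.$$

Take $H=(W,B,\rho,S)$, so that $H\perp Z\mid W$. Generate $W,Z,X$ as in Step 4 of Appendix A.4. With $u_Y=(\xi_1,\xi_2,\xi_3)$, set

$$Y:=g(X,W)+B+\sqrt{\lambda_1}\Big\{\xi_1(\cos nX-\rho\cos S)+\xi_2(\sin nX-\rho\sin S)+\xi_3\sqrt{1-\rho^2}\Big\}.$$

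This satisfies (S1), with $\mathbb E[B\mid W]$ assigned to $f^1$, and its response function is $g$. Given $(V,H)$, the last term is centered normal with variance $2\lambda_1\{1-\rho\cos(nX-S)\}=\Lambda$. The SCM therefore generates $P$. ∎

### B.3 Proof of Theorem 3.3

Let $Z$ be uniform on $\{1,\dots,k+1\}$, and let $X\sim N(Z,1)$ given $Z$. Put $q=2/(2k+1)$ and $A=(k+1)(k+2)$. Choose sets $D_z$ with $\Pr(X\in D_z\mid Z=z)=q$. If $X\in D_Z$, let $Y=Z$. Otherwise let $Y\in\{-A,A\}$, with conditional mean $-qZ/(1-q)$ given $(X,Z)$.

A baseline for $R=Y$ must equal $z$ on the event $\{Z=z,X\in D_z\}$. Being independent of $Z$, it would have $k+1$ atoms of mass at least $q$. This is impossible because $(k+1)q>1$.

Now restrict $Z$ to a set $I$ of size $k$. Independently of $Z$, let $B$ take each value $i\in I$ with probability $q$, and the value $-2\sum_{i\in I}i$ with probability $1/(2k+1)$. Then $\mathbb EB=0$ and $|B|\le A$. Given $Z=z$, proceed as follows.

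- If $B=z$, draw $X$ from $N(z,1)$ conditioned on $D_z$, and put $Y=z$.
- Otherwise draw $X$ from $N(z,1)$ conditioned on the complement of $D_z$, and independently draw $Y\in\{-A,A\}$ with mean $B$.

Since $\mathbb E[B\mid B\ne z]=-qz/(1-q)$, this reproduces the restricted law, and $B$ is a baseline for it.

Finally, add $\sigma\zeta$ to $Y$, so that Assumption 3.1 holds. The restricted laws keep their baselines. By Lemma A.1, the full law has no baseline for all sufficiently small $\sigma>0$. Theorem 3.1 completes the proof. ∎

## C Proof of Theorem 4.1

(i) Theorem 3.1(d) with $p=2$ gives laws $Q_n$ that converge to $P$ in total variation and belong to $\mathcal H_0$ for large $n$. For fixed $N$, the product laws $Q_n^N$ converge to $P^N$ in total variation. The rejection probability under $P$ is therefore at most $\alpha$. This last step is standard [Romano, 2004].

(ii) Choose continuous functions $\phi_1,\phi_2,\dots$, bounded by one, that determine weak convergence. Define

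$$\Delta(P,Q)=\sum_{j\ge1}2^{-j}\,|\mathbb E_P\phi_j-\mathbb E_Q\phi_j|.$$

The empirical law $\hat P_N$ of a sample from any $Q$ satisfies $\mathbb E\Delta(\hat P_N,Q)\le N^{-1/2}$. Reject when

$$\inf_{Q\in\mathcal H_0}\Delta(\hat P_N,Q)>\frac1{\alpha\sqrt N}.$$

By Markov's inequality, this test has level $\alpha$. Its power tends to one if $\inf_{Q\in\mathcal H_0}\Delta(P,Q)>0$.

Suppose that this infimum is zero. Then there are $Q_n\in\mathcal H_0$ converging weakly to $P$, with response functions $g_n\in\mathcal G$ and $\mathbb E_{Q_n}R_{g_n}^2<M_0$. Along a subsequence, $g_n\to g\in\mathcal G$ locally uniformly. Hence $(V,R_{g_n})$ under $Q_n$ converges in law to $(V,R_g)$ under $P$. The moment bound gives uniform integrability, and $Z\perp W$ under each $Q_n$. By Lemma A.1, $(V,R_g)$ has a baseline, so $g$ satisfies (3). ∎

## D Proofs of the Results in Section 5

### D.1 Proof of Theorem 5.1

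Given $Z=z$, the residual $R=Y-\beta X$ has mean $\mu_z-\beta m_z$ and variance $A_z+s_z^2$. Its regression on $X$ has variance $A_z$. Necessity follows from Corollary 3.1.

For sufficiency, let $c$ be the common mean, and choose $t$ between the two sides of (4). Set

$$B=c+(\gamma_Z-\beta)(X-m_Z)+\sqrt{t-A_Z}\;\xi,\qquad R=B+\sqrt{A_Z+s_Z^2-t}\;\zeta.$$

This gives the correct law of $(V,R)$, and $B\sim N(c,t)$ given $Z$. So $B$ is a baseline, and Theorem 3.1 applies.

If (4) is strict, choose $t$ strictly between its sides. Then $\Lambda=A_Z+s_Z^2-t$ lies in a compact subinterval of $(0,\infty)$. Given $(Z,B)$, the variable $X$ is normal with variance $\sigma_Z^2(1-A_Z/t)$, which is bounded away from zero. Its density thus has uniformly bounded variation, and Theorem 3.2 applies. ∎

### D.2 Proof of Theorem 5.2

For $g=g_0+h$, the residual given $Z=z$ is

$$R=|H|-h(zH)+z\xi H+\sigma\zeta.$$

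Equation (2) says that $\mathbb Eh(zH)$ is constant in $z$. Letting $z\to0$ shows that the constant is zero. So (2) is equivalent to $\int_{-z}^zh=0$ for all $z\in(0,1]$, which holds if and only if $h$ is odd.

For odd $h$, the variables $|H|$ and $h(zH)$ are uncorrelated. Since $H=X/Z$, we have $\mathbb E[R\mid X,Z]=|H|-h(X)$. After cancelling $\operatorname{Var}|H|$, inequality (1) becomes

$$\mathbb Eh(zH)^2\le\mathbb Eh(z'H)^2+z'^2/3+\sigma^2.$$

By continuity, this holds for all $z,z'\in(0,1]$. Taking $z=1$ and letting $z'\to0$ gives the stated bound. The function $g_0$ itself is compatible, because the SCM satisfies (S2). ∎
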